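# The kurtosis of a spherical random field in harmonic and in pixel space: a π/6 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the kurtosis of a single multipole of a map survives in its coefficients $a_{\ell m}$. For every real spherical harmonic of degree $\ell\ge1$, the excess kurtosis of the coefficients, averaged over coordinate frames, is $\pi/6$ times the excess kurtosis of the values, plus a remainder between $0$ and $(\pi-3)/2\simeq0.071$. These bounds are optimal. As $\ell\to\infty$, the remainder vanishes exactly when the harmonics equidistribute. We apply this to the univariate empirical process of Hansen, Marinucci, Natoli and Vittorio, for an isotropic Gaussian field on the full sky. Averaging their empirical distribution function over frames lowers its variance from order $1/\ell$ to $O(\log\ell/\ell^2)$. To leading order, its fluctuation is then their bias function times the centered nodal length of the multipole, suitably scaled.

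## I. Introduction

Tests for Gaussianity of the cosmic microwave background (CMB) are usually divided into two families. Pixel space methods look at the histogram of the map and at the geometry of its level sets. Harmonic space methods look at the coefficients $a_{\ell m}$, for instance through the trispectrum [1].

Hansen, Marinucci, Natoli and Vittorio [2] introduced a test of the second kind, based on the empirical distribution of the normalized $|a_{\ell m}|^2$; its limit theory is in [3]. Their univariate test performed poorly on a model of strings. They suggested that a central limit effect makes the $a_{\ell m}$ closer to Gaussian than the map, and they regarded their method as complementary to the geometric ones. The statistic depends on the coordinate frame, and simulations in [4] showed gains in power when its supremum is averaged over several frames.

Each family has since been studied in depth. Under isotropy, independent coefficients must be Gaussian [5]. The nodal length of a Gaussian multipole has logarithmic variance [6], and it is asymptotically equivalent to the integral of the fourth Hermite polynomial of that multipole [7,8]. The same integral governs the number of critical points [9]. These equivalences all relate one pixel space quantity to another.

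To describe the question studied here, write a real field on the sphere as

$$T=\sum_{\ell}T_\ell,\qquad T_\ell=\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m},\qquad \widehat C_\ell=\frac1n\sum_{m}|a_{\ell m}|^2,\qquad n=2\ell+1 .$$

The passage from $T$ to the $a_{\ell m}$ has two steps: one extracts the multipole $T_\ell$, and then expands it in a basis. *Can the second step hide non-Gaussianity, or create it?* We show that, for the kurtosis and on average over frames, it can do neither. It multiplies the excess kurtosis by $\pi/6$, up to a remainder that we bound optimally. To our knowledge, no comparison of this kind was known, even up to constant factors.

Section II states this law, and Section III applies it to the empirical process. Section IV gives examples, and Section V contains some comments. The proofs are in the Appendix.

## II. The kurtosis in the two spaces

Let $dx$ and $dg$ be the uniform probability measures on the sphere and on $SO(3)$, and let $\|\cdot\|$ be the norm of $L^2(dx)$. Write $a_{\ell m}(g)$ for the coefficients in the frame rotated by $g$. For $\ell\geq1$ and $T_\ell\ne0$, put $f=T_\ell/\|T_\ell\|$ and

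$$\kappa_P(f)=\int f^4\,dx,\qquad \kappa_H(f)=\int\frac1n\sum_{m=-\ell}^{\ell}\frac{|a_{\ell m}(g)|^4}{\widehat C_\ell^{\,2}}\,dg .$$

The reference values are $3$ and $2$, the kurtoses of a real and of a complex Gaussian variable. Both quantities can be as large as a multiple of $\sqrt\ell$. We consider

$$\Delta(f)=(\kappa_H-2)-\frac\pi6(\kappa_P-3).$$

We also need the constants

$$w_k=4^{-k}\binom{2k}{k},\qquad \gamma_k=\pi\left(k+\tfrac14\right)w_k^2 .$$

The $\gamma_k$ increase from $\pi/4$ to $1$. In this section, $o(1)$ denotes a term that tends to zero as $\ell\to\infty$, uniformly in $f$.

**Theorem 1.** *Let $f$ be a real spherical harmonic of degree $\ell\ge1$ with $\|f\|=1$.*

*(i) For every $\ell$ and $f$,*

$$0<\Delta(f)<\frac{\pi-3}{2}. \tag{1}$$

*(ii) If $(f^2)_J$ is the multipole of degree $J$ of $f^2$, then*

$$\Delta(f)=\frac\pi2\sum_{k\ge1}\left(\frac1{\gamma_k}-1\right)\|(f^2)_{2k}\|^2+o(1). \tag{2}$$

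*Moreover, along a sequence with $\ell\to\infty$, we have $\Delta(f_\ell)\to0$ if and only if $f_\ell^2\,dx\to dx$ weakly.*

*(iii) We have*

$$\frac\pi6(\kappa_P-3)<\kappa_H-2\le\frac8{15}(\kappa_P-3)+o(1). \tag{3}$$

*The constants $0$, $(\pi-3)/2$, $\pi/6$ and $8/15$ are optimal as $\ell\to\infty$.*

The two slopes in (3) are $0.5236$ and $0.5333$. No randomness is involved in the theorem. Suppose now that $T$ is any isotropic random field with $T_\ell\neq0$ almost surely. The ensemble average $\langle\cdot\rangle$ then performs the average over frames. Hence, in any fixed frame and at any fixed point $x$,

$$0<\left[\frac1n\sum_m\left\langle\frac{|a_{\ell m}|^4}{\widehat C_\ell^{\,2}}\right\rangle-2\right]-\frac\pi6\Big[\langle f(x)^4\rangle-3\Big]<\frac{\pi-3}2 .$$

Heuristically, the constant arises as follows. Both kurtoses are averages over the total angular momentum $J$ of $f\otimes f$. Put $s=(J+\frac12)/n$ and $c=\sqrt{1-s^2}$. There are two expressions for $\kappa_H$, with weights $1/(2s)$ and approximately $1/c$. The weight for $\kappa_P$ is approximately $2/(\pi sc)$. All three are unbounded, but in $3\kappa_H-\frac\pi2\kappa_P$ the singularities cancel:

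$$\frac1s+\frac1c-\frac1{sc}=\frac2{1+s+c}. \tag{4}$$

The delicate part is the lower bound in (1), which a Gaussian multipole attains up to $O(1/\ell)$ on average. It rests on a positivity property of Wigner's $6j$ symbols.

## III. The averaged empirical process

In this section $T$ is Gaussian and isotropic, with all $C_\ell>0$. Let $\Phi_i$ be the chi-square distribution function with $i$ degrees of freedom. Following [2], put

$$\widehat u_{\ell0}=\Phi_1\!\left(\frac{a_{\ell0}^2}{\widehat C_\ell}\right),\qquad \widehat u_{\ell m}=\Phi_2\!\left(\frac{2|a_{\ell m}|^2}{\widehat C_\ell}\right)\ \ (m\ge1),\qquad \widehat F_\ell(\alpha)=\frac1{\ell+1}\sum_{m=0}^\ell\mathbf 1(\widehat u_{\ell m}\le\alpha).$$

The variance of $\widehat F_\ell(\alpha)$ is of order $1/\ell$. Its bias is $b(\alpha)/\ell+o(1/\ell)$, where [2,3]

$$b(\alpha)=(1-\alpha)\log(1-\alpha)+\tfrac12(1-\alpha)\log^2(1-\alpha).$$

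We remove the dependence on the frame by averaging *before* any supremum is taken:

$$\overline F_\ell(\alpha)=\int\widehat F_\ell(\alpha;g)\,dg .$$

This leaves the mean unchanged under every isotropic model. Let $\mathcal L_\ell$ be the length of the nodal set $\{T_\ell=0\}$ on the unit sphere, and write $\|U\|_p=\langle|U|^p\rangle^{1/p}$.

**Theorem 2.** *For an isotropic Gaussian field, as $\ell\to\infty$,*

$$\Big\|\sup_\alpha\Big|\overline F_\ell(\alpha)-\alpha+\frac{b(\alpha)}2\Big(\kappa_H-2-\frac1{2\ell}\Big)\Big|\Big\|_2=O(\ell^{-5/4}\log^2\ell), \tag{5}$$

$$\Big\|\sup_\alpha\Big|\ell\,\big(\overline F_\ell(\alpha)-\alpha\big)-2\sqrt2\,b(\alpha)\big(\mathcal L_\ell-\langle\mathcal L_\ell\rangle\big)\Big|\Big\|_2=O(1). \tag{6}$$

Recall that $\operatorname{Var}\mathcal L_\ell=\frac1{32}\log\ell+O(1)$ [6]. So for fixed $\alpha\in(0,1)$ other than the zero $1-e^{-2}$ of $b$,

$$\operatorname{Var}\overline F_\ell(\alpha)\sim\frac{b(\alpha)^2}{4}\frac{\log\ell}{\ell^2},\qquad \big|\operatorname{Corr}(\overline F_\ell(\alpha),\mathcal L_\ell)\big|=1-O\!\left(\frac1{\log\ell}\right).$$

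Counting the small coefficients in all frames is thus asymptotically equivalent to measuring the nodal lines.

To combine the multipoles, we use the partial sum field

$$\overline K_L(\alpha,r)=\frac2{\sqrt{L\log L}}\sum_{\ell=1}^{[Lr]}\ell\,\big(\overline F_\ell(\alpha)-\langle\widehat F_\ell(\alpha)\rangle\big),\qquad 0\le\alpha,r\le1 .$$

The centering does not depend on $C_\ell$, and it is given explicitly by the Beta laws in the Appendix of [2].

**Theorem 3.** *For an isotropic Gaussian field, as $L\to\infty$,*

$$\sup_{\alpha,r}\Big|\overline K_L(\alpha,r)-b(\alpha)\sqrt{\frac{32}{L\log L}}\sum_{\ell=1}^{[Lr]}\big(\mathcal L_\ell-\langle\mathcal L_\ell\rangle\big)\Big|\to0$$

*in probability. Moreover, $\overline K_L(\alpha,r)\Rightarrow b(\alpha)W(r)$ in the uniform norm, where $W$ is a standard Brownian motion.*

In a fixed frame, the limit is a field of Kiefer–Müller type, whose thresholds are found in [2] by simulation. Here the Kolmogorov–Smirnov statistic has the classical limit

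$$\sup_{\alpha,r}|\overline K_L(\alpha,r)|\Rightarrow(\sqrt2-1)\,e^{\sqrt2-2}\sup_{0\le r\le1}|W(r)|,$$

the constant being $\max|b|$.

## IV. Examples

Take first the sectoral harmonic $f\propto\operatorname{Re}Y_{\ell\ell}$, which concentrates on the equator. We show in the Appendix that

$$\kappa_H=\frac{n}{4\ell+1}\left(1+\frac1{2w_{2\ell}}\right),\qquad \kappa_P=\frac{3n^2w_\ell^2}{2(4\ell+1)w_{2\ell}}. \tag{7}$$

Both grow like $\sqrt\ell$, while $\Delta\to(\pi-3)/2$.

Take next a Gaussian multipole. Then $f$ is independent of $\widehat C_\ell$, and the Gaussian fourth moments give

$$\langle\kappa_H\rangle=2-\frac3{n+2},\qquad\langle\kappa_P\rangle=3-\frac6{n+2},\qquad\langle\Delta\rangle=\frac{\pi-3}{n+2}. \tag{8}$$

**Table I.** Values from (7) and (8). The upper bound in (1) is $0.0708$.

| Multipole | $\kappa_H$ | $\kappa_P$ | $\Delta$ |
|---|---|---|---|
| sectoral, $\ell=1$ | 7/5 | 9/5 | 0.0283 |
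| sectoral, $\ell=2$ | 11/7 | 15/7 | 0.0202 |
| sectoral, $\ell=3$ | 743/429 | 350/143 | 0.0212 |
| sectoral, $\ell=500$ | 14.521 | 26.792 | 0.0640 |
| Gaussian mean, $\ell=500$ | 1.9970 | 2.9940 | 0.00014 |

For a point source, $f\propto Y_{\ell0}$, and $\kappa_H$ is the mean over $m$ of $\int|\sqrt{4\pi}\,Y_{\ell m}|^4dx$. Sogge and Zelditch [10] bounded this mean by $C\log\ell$. Here $\kappa_P=6\pi^{-2}\log\ell+O(1)$ [7], so (1) evaluates it as $\pi^{-1}\log\ell+O(1)$.

Finally, consider a string model of the type used in [2],

$$T=(1-\beta)T^G+\beta\sum_{i=1}^NS_i .$$

Here $T^G$ is Gaussian and the $S_i$ are identically distributed with finite fourth moments. All the summands are independent and isotropic. Let $e_H$ and $e_P$ be the expectations of the quartic forms $\widehat C_\ell^{\,2}(\kappa-\mu)$, where $\kappa$ is the corresponding kurtosis and $\mu$ its Gaussian mean (8).

These signals are additive over independent isotropic summands. Indeed, the cross terms depend only on covariances, and they vanish in the Gaussian case. Hence $e_H(T)=N\beta^4e_H(S_1)$, and likewise for $e_P$. Suppose that $e_P/\langle\widehat C_\ell^{\,2}\rangle$, evaluated for a single string, stays above a positive constant. Applying (3) to that string gives

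$$\frac\pi6-o(1)\le\frac{e_H(T)}{e_P(T)}\le\frac8{15}+o(1)$$

for all $N$ and $\beta\ne0$, however weak the non-Gaussianity of $T$. Under Gaussianity, the standard deviations of the two forms have ratio tending to $\pi/6$, by (A13) below. Their signal-to-noise ratios therefore agree asymptotically within a factor $16/(5\pi)<1.02$.

## V. Comments and conclusions

For isotropic fields, any central limit effect that removes the excess kurtosis of the $a_{\ell m}$, averaged over $m$, must already act on $T_\ell$. Under Gaussianity, almost all the variance of $\widehat F_\ell$ comes from the choice of frame. Once this is averaged out, the univariate statistic is asymptotically equivalent to a geometric one.

Several ingredients of the proofs are borrowed. The recoupling of a trispectrum by $6j$ symbols is standard [1], and we claim no novelty for the individual angular momentum identities. Lower bounds from positive expansions go back to Delsarte's method [11], and have been combined with recoupling in the spectral bootstrap [12]. The reduction of an empirical process to one term of an orthogonal expansion is due to Dehling and Taqqu [13]; it was applied to the values of $T_\ell$ in [14].

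Our results concern one multipole at a time, observed on the full sky. They do not cover dependence between multipoles, which is the target of the multivariate tests in [2]. It would be interesting to find the pixel space counterparts of those tests, and to know how many frames are needed to approximate $\overline F_\ell$.

## Appendix

The indices $J,K$ run over $0,\dots,2\ell$, and $C$ denotes an absolute constant. We write

$$s_J=\frac{2J+1}{2n},\qquad c_J=\sqrt{1-s_J^2},\qquad t_J=1-2s_J^2 .$$

### 1. Exact expressions for the kurtosis

Let $V$ be the complex span of the orthonormal functions $e_m=\sqrt{4\pi}\,Y_{\ell m}$. Then $V\otimes V=\bigoplus_JV_J$, and $V_J$ is antisymmetric for odd $J$. Let $p_J$ be the squared norm of the component of $f\otimes f$ in $V_J$. Thus $\sum_Jp_J=1$, and $p_J=0$ for odd $J$.

Let $\tau_{KM}$ be the tensor operators on $V$, orthonormal in the Hilbert–Schmidt norm. The $\tau_{K0}$ span the diagonal matrices. Complex conjugation identifies $V\otimes V$ with the operators on $V$, isometrically and equivariantly. Since $f$ is real, $f\otimes f$ corresponds to the projector on $f$. Hence

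$$p_K=\sum_M|(\tau_{KM}f,f)|^2 .$$

By Schur's lemma, $\sum_M\tau_{KM}^\dagger\tau_{KM}=(2K+1)/n$. The numbers

$$q_K=\frac{np_K}{2K+1}=\frac{p_K}{2s_K}$$

therefore satisfy $q_0=1$ and $0\le q_K\le1$. We set $q_K=0$ for $K>2\ell$.

We use three standard properties [15,16] of the Racah polynomials

$$R_K(J)=(-1)^{J+K}n\begin{Bmatrix}\ell&\ell&J\\ \ell&\ell&K\end{Bmatrix}={}_4F_3\!\left(\begin{matrix}-K,\,K+1,\,-J,\,J+1\\1,\,1+n,\,1-n\end{matrix};1\right).$$

First, the operator $Q_K=\frac n{2K+1}\sum_M\tau_{KM}\otimes\tau_{KM}^\dagger$ acts on $V_J$ as $(-1)^KR_K(J)$. We evaluate it on $f\otimes f$. Since $q_K=0$ for odd $K$, this gives

$$\sum_Jp_JR_K(J)=q_K . \tag{A1}$$

Second, $R_0=1$ and $\sum_J(2J+1)R_K(J)=n^2\delta_{K0}$.

Third, the three-term recurrence reads $t_JR_K(J)=\sum_{K'}B_{KK'}R_{K'}(J)$, where $B$ is tridiagonal with

$$B_{K,K+1}=\frac{K+1}{2K+1}\Big(1-\frac{(K+1)^2}{n^2}\Big),\quad B_{K,K-1}=\frac K{2K+1}\Big(1-\frac{K^2}{n^2}\Big),\quad B_{KK}=\frac{K^2+K+\frac12}{n^2}. \tag{A2}$$

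**Lemma A1.** *Put $X_J=\sum_K(-1)^KR_K(J)$ and $Z_{2k}=\frac\pi2nw_k^2=\gamma_k/s_{2k}$. Then*

$$X_{2k}=\frac{n\,w_{\ell-k}}{(n+2k)\,w_{\ell+k}},\qquad \|(f^2)_{2k}\|^2=\frac2\pi p_{2k}X_{2k}Z_{2k}=\frac4\pi\gamma_kX_{2k}q_{2k}, \tag{A3}$$

*and, with sums over even $J$,*

$$\kappa_H=\sum_J\frac{p_J}{2s_J}=\sum_Jp_JX_J,\qquad \kappa_P=\frac2\pi\sum_Jp_JX_JZ_J . \tag{A4}$$

**Proof of Lemma A1.** Let $E_m(g)$ be the projector on the rotated vector $ge_m$. Then $\kappa_H$ is the expectation, in the state $f\otimes f$, of

$$S=n\int\sum_mE_m(g)\otimes E_m(g)\,dg .$$

At the identity, $\sum_mE_m\otimes E_m=\sum_K\tau_{K0}\otimes\tau_{K0}^\dagger$. Schur orthogonality then gives $S=\sum_KQ_K$. This proves both expressions for $\kappa_H$, and shows that $S$ acts on $V_J$ as $X_J$.

We take the trace of $S$ on $V_J$ and use Regge's symmetry of the $3j$ symbol [15]:

$$X_J=n\sum_m\begin{pmatrix}\ell&\ell&J\\m&m&-2m\end{pmatrix}^2=n\sum_m\begin{pmatrix}\ell+m&\ell-m&J\\0&0&0\end{pmatrix}^2=\frac n2\int_{-1}^1P_J\sum_{i+j=2\ell}P_iP_j\,dt .$$

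Squaring the generating function of the Legendre polynomials shows that the inner sum is $\sin n\theta/\sin\theta$, where $t=\cos\theta$. Thus

$$X_J=\frac n2\int_0^\pi P_J(\cos\theta)\sin n\theta\,d\theta,\qquad X_0=1 .$$

The function $(P_{J+1}-P_{J-1})(\cos\theta)$ vanishes at $0$ and $\pi$. Its second derivative in $\theta$ is $J^2P_{J-1}-(J+1)^2P_{J+1}$. Two integrations by parts give

$$\big(n^2-(J+1)^2\big)X_{J+1}=(n^2-J^2)X_{J-1}. \tag{A5}$$

The expression for $X_{2k}$ in (A3) solves this recurrence. Finally, the Gaunt formula [15] gives

$$\|(f^2)_{2k}\|^2=n^2\begin{pmatrix}\ell&\ell&2k\\0&0&0\end{pmatrix}^2p_{2k},\qquad \begin{pmatrix}\ell&\ell&2k\\0&0&0\end{pmatrix}^2=\frac{w_k^2\,w_{\ell-k}}{(n+2k)\,w_{\ell+k}}.$$

This proves the rest of (A3). Summing over $k$ gives $\kappa_P$. $\square$

We need some elementary bounds. Direct expansion shows that

$$\frac{\gamma_{k+1}}{\gamma_k}=1+\frac1{4(4k+1)(k+1)^2}.$$

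By Wallis' formula, $\gamma_k\uparrow1$ and $1-\gamma_k=O(k^{-2})$. By telescoping, $\sum_{k<N}\gamma_k=\pi N^2w_N^2=N-\frac14+o(1)$ as $N\to\infty$. Setting $\omega_k=2(1-\gamma_k)$, we obtain

$$\omega_k>0,\qquad\omega_0=2-\frac\pi2,\qquad\sum_{k\ge0}\omega_k=\frac12 . \tag{A6}$$

For $J=2k$, equation (A3) can be rewritten as

$$(X_Jc_J)^2=\frac{\gamma_{\ell-k}}{\gamma_{\ell+k}}\left(1-\frac1{4(n+2k)^2}\right).$$

By (A5), $X_{2k}$ increases with $k$. Also $Z_{2k}\ge\pi(\ell+\frac12)w_\ell^2>1$, because $\pi(j+\frac12)w_j^2$ decreases to $1$. Hence, for even $J$,

$$1\le X_J\le\frac1{c_J},\qquad1\le Z_J\le\frac1{s_J},\qquad X_JZ_J\ge\frac1{2s_Jc_J}. \tag{A7}$$

For each $\varepsilon>0$, the same formulas give, as $\ell\to\infty$,

$$X_Jc_J\to1,\qquad Z_Js_J\to1\qquad\text{uniformly for }\varepsilon\le s_J\le1-\varepsilon. \tag{A8}$$

### 2. A positivity property

**Lemma A2.** *Let $\psi(t)=\sum_j\psi_jt^j$ have summable coefficients, with $\psi_j\ge0$ for $j\ge1$. Let $\widehat\psi_K$ be its Legendre coefficients. Then*

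$$\sum_Jp_J\psi(t_J)\ge\frac1n\sum_{J=0}^{n-1}2s_J\psi(t_J),\qquad\sum_Jp_J\psi(t_J)=\sum_K\widehat\psi_Kq_K+o(1).$$

**Proof of Lemma A2.** The recurrence gives $t_J^j=\sum_K(B^j)_{0K}R_K(J)$, and all entries of $B$ are nonnegative. By (A1) and orthogonality,

$$\sum_Jp_Jt_J^j=\sum_K(B^j)_{0K}\,q_K\ge(B^j)_{00}=\frac1{n^2}\sum_J(2J+1)t_J^j .$$

There is equality for $j=0$, so the first claim follows.

As $n\to\infty$, (A2) becomes the Legendre recurrence. This proves the second claim for polynomials. The Legendre coefficients of $t^j$ are nonnegative and sum to one. So truncating $\psi$ at degree $N$ changes either side by at most $\sum_{j>N}\psi_j$, and the general case follows. $\square$

With $s=\sqrt{(1-t)/2}$ and $c=\sqrt{(1+t)/2}$, define

$$\varphi(t)=\frac1s+\frac1c-\frac1{sc},\qquad\chi(t)=\varphi(t)+\frac c2-\frac s4 .$$

**Lemma A3.** *Both $\varphi$ and $\chi$ satisfy the assumptions of Lemma A2. Moreover, $\widehat\varphi_{2k}=2\omega_k$.*

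**Proof of Lemma A3.** The binomial series gives

$$\varphi(t)=\sum_j\big(2\sqrt2\,w_{2j}-2w_j\big)t^{2j}.$$

The odd coefficients of $\chi$ come from $c/2-s/4$ and are positive. For $j\ge1$, the coefficient of $t^{2j}$ in $\chi$ is

$$2\sqrt2\,w_{2j}\left[1-\frac1{16(4j-1)}-\frac{w_j}{\sqrt2\,w_{2j}}\right].$$

Since $\gamma_j<\gamma_{2j}$, we have

$$\frac{w_j}{\sqrt2\,w_{2j}}<\Big(1-\frac1{8j+2}\Big)^{1/2}<1-\frac1{16j+4}.$$

So this coefficient is positive, and so is that of $\varphi$. Both series are summable, because the functions are bounded by (4). The Legendre coefficients of order $2k$ of $1/s$, $1/c$ and $1/(sc)$ are $2$, $2$ and $\pi(4k+1)w_k^2=4\gamma_k$. $\square$

**Lemma A4.** *We have*

$$\sum_Jp_JX_Jc_J^2\le\frac12\sum_Jp_Js_J+\frac13+\frac1{6n^2}.$$

**Proof of Lemma A4.** Multiply $X=\sum_K(-1)^KR_K$ by $c^2=(1+t)/2$ and use (A2). For even $K$, the coefficient of $R_K$ is

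$$\tfrac12\big(1+B_{KK}-B_{K-1,K}-B_{K+1,K}\big)=s_K^2+\left[\frac1{4n^2}-\frac{1-1/(4n^2)}{(2K-1)(2K+3)}\right],$$

where entries with an index out of range are zero. The bracket equals $\frac13+\frac1{6n^2}$ for $K=0$, and it is negative for $2\le K\le2\ell$. Now apply (A1) and $q_Ks_K^2=p_Ks_K/2$. $\square$

### 3. Proof of Theorem 1

For even $J$, put $D_J=1-(X_J-1)(Z_J-1)$. In (A4), use the first expression for $\kappa_H$ twice and the second once. Since $p_{2k}(1/s_{2k}-Z_{2k})=\omega_kq_{2k}$, we obtain the exact identity

$$3(\Delta+\omega_0)=3\kappa_H-\frac\pi2\kappa_P=\sum_{k=0}^\ell\omega_kq_{2k}+\sum_Jp_JD_J . \tag{A9}$$

*The upper bound in (i).* By (A7), $D_J\le1$. By (A6) and $q_K\le1$, the first sum in (A9) is less than $1/2$. Hence $\Delta<\frac12-\omega_0=(\pi-3)/2$.

*The lower bound in (i).* We drop the index $J$. Note that $(1-s)/s-c^2/2\ge0$. By (A7),

$$D\ge\frac1s-X\,\frac{1-s}s\ge\frac1s-\frac1c\left(\frac{1-s}s-\frac{c^2}2\right)-\frac{Xc^2}2=\varphi+\frac c2-\frac{Xc^2}2 .$$

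Lemmas A2–A4 now give

$$\sum_Jp_JD_J\ge\sum_Jp_J\chi(t_J)-\frac16-\frac1{12n^2}\ge\frac1n\sum_{J=0}^{n-1}G(s_J)-\frac16-\frac1{12n^2}, \tag{A10}$$

where

$$G(s)=2s\chi=2-2\sqrt{\frac{1-s}{1+s}}+s\sqrt{1-s^2}-\frac{s^2}2 .$$

One computes

$$\int_0^1G\,ds=4-\pi+\frac16,\qquad G''(s)=-1-\frac{2+s+4s^2+2s^3}{(1+s)^2\sqrt{1-s^2}}<-2 .$$

The $s_J$ are the midpoints of $n$ equal subintervals of $[0,1]$. The midpoint rule overestimates the integral of the concave function $G+s^2$. It underestimates that of $s^2$ by exactly $1/(12n^2)$. So the right side of (A10) exceeds $4-\pi=2\omega_0$. The first sum in (A9) is at least $\omega_0$, and therefore $\Delta>0$.

*Part (ii).* By (A7), $\varphi(t_J)\le D_J\le1$. By (4), $\varphi\to1$ as $s$ tends to $0$ or $1$. Together with (A8), this shows that $\max_J|D_J-\varphi(t_J)|\to0$. Lemmas A2 and A3 then turn (A9) into

$$\Delta=\sum_{k\ge1}\omega_kq_{2k}+o(1). \tag{A11}$$

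By (A3), the sum in (2) equals $\sum_{k\ge1}\omega_kX_{2k}q_{2k}$. For $k\le\ell/2$ the factors $X_{2k}$ are bounded, and they tend to $1$ for fixed $k$. The remaining terms contribute $O(\ell^{-1/2})$, since $X_{2k}\le C\sqrt\ell$. This proves (2).

By (A11), $\Delta\to0$ if and only if $q_{2k}\to0$ for each $k\ge1$. By (A3), this means that every nonconstant multipole of $f^2$ tends to zero, which is the stated weak convergence.

*Part (iii).* The first inequality is contained in (i). For the second, fix $N$, and let $\psi$ be a Taylor polynomial of $1/(sc)=2(1-t^2)^{-1/2}$. We have $X_JZ_J\ge\psi(t_J)-o(1)$ uniformly in even $J$. This follows from the last bound of (A7) near the endpoints, and from (A8) elsewhere.

For $J\le2N$ we have $p_J=O(1/n)$, so these indices contribute $o(1)$ to $\sum_Jp_J\psi(t_J)$. Splitting (A4) at $J=2N$ and applying Lemma A2 gives

$$\frac\pi2\kappa_P\ge2\sum_{k\le N}\gamma_kq_{2k}+\sum_Jp_J\psi(t_J)-o(1)\ge\sum_{k\le N}\big(2\gamma_k+\widehat\psi_{2k}\big)q_{2k}-o(1).$$

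As the degree of $\psi$ grows, $\widehat\psi_{2k}\to4\gamma_k$. Therefore

$$\kappa_P-3\ge\frac{12}\pi\sum_{1\le k\le N}\gamma_kq_{2k}-o(1).$$

For $k\ge1$ we have $\omega_k/\gamma_k\le\omega_1/\gamma_1$, where $\gamma_1=5\pi/16$. Using (A11) and letting $N$ grow, we get

$$\Delta\le\frac{\pi\omega_1}{12\gamma_1}(\kappa_P-3)+o(1)=\Big(\frac8{15}-\frac\pi6\Big)(\kappa_P-3)+o(1).$$

*Optimality.* By (8), the lower bound in (1) cannot be raised.

For the sectoral harmonic, the extreme Clebsch–Gordan coefficients give, for even $J$,

$$p_J=\tfrac12\delta_{J,2\ell}+\frac{(2J+1)\,((2\ell)!)^2}{(2\ell+J+1)!\,(2\ell-J)!}.$$

The sum of $\binom{4\ell+1}{j}$ over even $j\le2\ell$ is $\frac12\big(2^{4\ell}+\binom{4\ell}{2\ell}\big)$. So (A4) yields the first formula in (7). The second is a Beta integral. Since $\frac\pi2nw_\ell^2=1+O(1/\ell)$, it follows that $\kappa_H-\frac\pi6\kappa_P\to\frac12$ while $\kappa_P\to\infty$. Thus $(\pi-3)/2$ and $\pi/6$ are optimal.

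For $8/15$, let $F$ be a real centered Gaussian harmonic with covariance operator $(I+A)/n$, where

$$Ae_m=\frac14\Big(\frac{3m^2}{\ell(\ell+1)}-1\Big)e_m .$$

The operator $A$ is a multiple of $\tau_{20}$, of norm at most $1/2$, and $\operatorname{tr}A^2/n\to1/20$. Also $\langle\|F\|^4\rangle\to1$. For $K\ge1$, the variable $(\tau_{KM}F,F)$ has mean $\operatorname{tr}(\tau_{KM}A)/n$ and variance $O(n^{-2})$. With $f=F/\|F\|$, this gives $\langle\|F\|^4q_K\rangle\to\delta_{K2}/100$.

By the Gaunt formula, $\langle F(x)^2\rangle-1$ is a quadrupole whose squared norm tends to $1/80$. Using $\langle F(x)^4\rangle=3\langle F(x)^2\rangle^2$ and (A11), we find

$$\langle\|F\|^4(\kappa_P-3)\rangle\to\frac3{80},\qquad\langle\|F\|^4(\kappa_H-2)\rangle\to\frac\pi6\cdot\frac3{80}+\frac{\omega_1}{100}=\frac1{50}.$$

The ratio is $8/15$, so (3) fails with any smaller constant on the right. $\square$

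### 4. Proof of Theorem 2

We take $C_\ell=1$ and put $\delta=\widehat C_\ell-1$, so that $\|\delta\|_p=O(\ell^{-1/2})$ for each $p$. The symbol $O_2$ denotes a bound in $\|\cdot\|_2$.

*The kurtosis and the nodal length.* The integral of the fourth Hermite polynomial of the unit variance multipole, with respect to area, is

$$h_\ell=4\pi\big[\widehat C_\ell^{\,2}(\kappa_P-3)+3\delta^2\big].$$

The results of [6,7] and Theorem 1.2 of [8] give

$$\langle h_\ell^2\rangle=\frac{576\log\ell+O(1)}{\ell^2},\qquad\mathcal L_\ell-\langle\mathcal L_\ell\rangle=-\frac1{96}\sqrt{\frac{\ell(\ell+1)}2}\,h_\ell+O_2(1). \tag{A12}$$

On Gaussian polynomials of degree four, all norms $\|\cdot\|_p$ with $1\le p<\infty$ are equivalent, with constants independent of the dimension [17]. The same holds for quartic forms in $f$: multiply them by the independent factor $\widehat C_\ell^{\,2}$.

By Theorem 1, $\Delta$ is positive, so (8) gives $\|\Delta\|_1=O(1/\ell)$. With (A12), we get for each $p$

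$$\|\Delta\|_p=O(1/\ell),\qquad\|\kappa_P-3\|_p\asymp\|\kappa_H-2\|_p\asymp\sqrt{\log\ell}/\ell . \tag{A13}$$

Hence $\kappa_P-3=h_\ell/(4\pi)+O_2(1/\ell)$, and

$$\ell(\kappa_H-2)=-4\sqrt2\,\big(\mathcal L_\ell-\langle\mathcal L_\ell\rangle\big)+O_2(1). \tag{A14}$$

So (6) follows from (5). For (5) we need two lemmas. Let $d^\ell_{mm'}(\theta)$ denote Wigner's matrix.

**Lemma A5.** *We have $\sum_{m,m'}\int_0^\pi|d^\ell_{mm'}(\theta)|^6\sin\theta\,d\theta=O(\ell^{-1/2}\log^2\ell)$.*

**Proof of Lemma A5.** The matrix $(|d^\ell_{mm'}|^2)$ represents conjugation by the rotation, compressed to the diagonal matrices. In the basis $\tau_{K0}$ it is diagonal, with entries $P_K(\cos\theta)$. Thus

$$\sum_{m,m'}|d^\ell_{mm'}|^4=\sum_KP_K(\cos\theta)^2 .$$

Haagerup and Schlichtkrull [18] proved that $|d^\ell_{mm'}(\theta)|^2\sin\theta\le Cn^{-1/2}$ for all $m,m',\theta$. Bernstein's inequality $P_K(\cos\theta)^2\le\min\{1,C/((K+1)\sin\theta)\}$ gives $\int_0^\pi P_K^2\,d\theta\le C\log(K+2)/(K+1)$. It remains to sum over $K$. $\square$

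**Lemma A6.** *Let $\mu$ be a probability measure without atoms on $[0,\infty)$, and let $\rho$ be a random function on $[0,\infty]$ with $\rho(0)=0$. Suppose that, for $y<y'$,*

$$\|\rho(y')-\rho(y)\|_2^2\le\varepsilon^2\mu(y,y'],\qquad\rho(y')-\rho(y)\ge-U\mu(y,y']^{1/2},$$

*where $U\ge0$ and $\|U\|_2\le3$. Then $\|\sup|\rho|\|_2\le(N+1)\varepsilon+3\cdot2^{-N/2}$ for every $N$.*

**Proof of Lemma A6.** At each level $i\le N$, divide the half line into $2^i$ intervals of equal measure. Summing squares shows that the largest increment at that level has norm at most $\varepsilon$. The value of $\rho$ at a division point is a sum of at most one increment from each level. The second assumption controls $\rho$ from above and below between consecutive division points. $\square$

*The terms with $m\ge1$.* Put

$$H(y)=\frac1\ell\sum_{m=1}^\ell\int\mathbf 1(|a_{\ell m}(g)|^2\le y)\,dg .$$

We expand $\mathbf 1(\xi\le y)$ in the Laguerre polynomials $1,\ 1-\xi,\ 1-2\xi+\xi^2/2,\dots$, which are orthonormal for $\mu(d\xi)=e^{-\xi}d\xi$. The first three coefficients are

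$$\lambda_0(y)=1-e^{-y},\qquad\lambda_1(y)=ye^{-y},\qquad\lambda_2(y)=(y-y^2/2)e^{-y}.$$

For $y=-\log(1-\alpha)$ we have $\lambda_0=\alpha$ and $\lambda_2=-b(\alpha)$.

By Schur orthogonality, $\int|a_{\ell m}(g)|^2dg=\widehat C_\ell$ for every $m$. Also, $a_{\ell0}(g)/\widehat C_\ell^{1/2}$ is the value of $f$ at the rotated pole. Hence

$$H=\lambda_0-\delta\lambda_1+\Big[\delta^2+\tfrac12\widehat C_\ell^{\,2}(\kappa_+-2)\Big]\lambda_2+\rho, \tag{A15}$$

where $\rho$ collects the higher terms and

$$\kappa_+=\frac{n\kappa_H-\kappa_P}{2\ell}=\kappa_H-\frac1{2\ell}+O_2\big(\ell^{-2}\sqrt{\log\ell}\big).$$

An increment of $\rho$ over $(y,y']$ has the form $\ell^{-1}\sum_m\int\eta(a_{\ell m}(g))\,dg$. Here $\eta$ has only Hermite components of degree at least six, and $\langle\eta^2\rangle\le\mu(y,y']$.

View $a_{\ell m}(g)$ and $a_{\ell m'}(g')$ as Gaussian vectors in the plane. Their largest canonical correlation $\sigma$ is at most $|d^\ell_{mm'}(\theta)|+|d^\ell_{m,-m'}(\theta)|$, where $\theta$ is the angle between the two poles. By Mehler's formula, the covariance of the two values of $\eta$ is at most $\sigma^6\langle\eta^2\rangle$.

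Lemma A5 therefore gives the first assumption of Lemma A6, with $\varepsilon=C\ell^{-5/4}\log\ell$. The second holds because $H$ is nondecreasing, $|\lambda_j(y')-\lambda_j(y)|\le\mu(y,y']^{1/2}$, and the coefficient of each $\lambda_j$ in (A15) has norm at most one. Taking $2^N\asymp\ell^4$, we get

$$\|\sup|\rho|\|_2=O(\ell^{-5/4}\log^2\ell).$$

*The estimated power spectrum.* The empirical process involves $H$ at the point $y\widehat C_\ell=y(1+\delta)$. We claim that, uniformly in $y$,

$$\big|(\lambda_0-\delta\lambda_1+\delta^2\lambda_2)\big(y(1+\delta)\big)-\lambda_0(y)\big|\le C|\delta|^3 .$$

For $|\delta|\le\frac12$ this is Taylor's formula. The terms of first and second order cancel, and the functions $y^i\lambda_j^{(i)}(y)$ are bounded. For $|\delta|>\frac12$ it follows from the boundedness of the $\lambda_j$. Similarly, $|\widehat C_\ell^{\,2}\lambda_2(y\widehat C_\ell)-\lambda_2(y)|\le C(|\delta|+\delta^2)$. With (A13) and Hölder's inequality, we obtain

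$$\sup_\alpha\Big|H(y\widehat C_\ell)-\alpha+\tfrac12b(\alpha)(\kappa_+-2)\Big|=O_2(\ell^{-5/4}\log^2\ell).$$

*The term with $m=0$.* Let $H_0(z)=\int\mathbf 1(a_{\ell0}(g)^2\le z)\,dg$. The centered indicators have only Hermite components of degree at least two, and $\frac12\int_{-1}^1P_\ell^2\,dt=1/n$. So Lemma A6 applies to $H_0-\Phi_1$, with $\mu=d\Phi_1$ and $\varepsilon=n^{-1/2}$. Also $|\Phi_1(z\widehat C_\ell)-\Phi_1(z)|\le C|\delta|$. With $z=\Phi_1^{-1}(\alpha)$, this gives

$$\sup_\alpha|H_0(z\widehat C_\ell)-\alpha|=O_2(\ell^{-1/2}\log\ell).$$

Since $(\ell+1)\overline F_\ell(\alpha)=\ell H(y\widehat C_\ell)+H_0(z\widehat C_\ell)$, equation (5) follows. $\square$

### 5. Proof of Theorem 3

The variables $\zeta_\ell=-\ell(\kappa_H-\langle\kappa_H\rangle)$ are independent and centered. By (A13) and (A14), $\langle\zeta_\ell^2\rangle\sim\log\ell$ and $\langle\zeta_\ell^4\rangle=O(\log^2\ell)$. The invariance principle under Lyapunov's condition gives

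$$\frac1{\sqrt{L\log L}}\sum_{\ell\le Lr}\zeta_\ell\Rightarrow W(r).$$

By (A14) and Doob's inequality, replacing $\zeta_\ell$ by $\sqrt{32}\,(\mathcal L_\ell-\langle\mathcal L_\ell\rangle)$ changes this process by $O_2(1/\sqrt{\log L})$ in the uniform norm.

It remains to bound the partial sums of the independent centered functions

$$\eta_\ell(\alpha)=2\ell\big(\overline F_\ell(\alpha)-\langle\overline F_\ell(\alpha)\rangle\big)-b(\alpha)\zeta_\ell .$$

By (5), $\|\sup|\eta_\ell|\|_2=O(\ell^{-1/4}\log^2\ell)$.

The function $\sum_{\ell\le L}2\ell\langle\overline F_\ell\rangle$ is continuous and increases by $O(L^2)$ in total, and $b$ is continuous with bounded variation. We can therefore choose a grid of $N=O(L^2)$ values of $\alpha$ such that, between neighbors, the first function varies by at most $1$ and the second by at most $L^{-2}$.

Nemirovski's inequality [19] states that independent centered vectors $v_\ell\in\mathbb R^N$, with $N\ge3$, satisfy

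$$\Big\langle\Big|\sum_\ell v_\ell\Big|_\infty^2\Big\rangle\le2e\log N\sum_\ell\big\langle|v_\ell|_\infty^2\big\rangle .$$

Together with Doob's inequality, it shows that the maximum of $|\sum_{\ell\le Lr}\eta_\ell(\alpha)|$, over all $r$ and all grid points, is $O_2(L^{1/4}\log^{5/2}L)$. Each $\overline F_\ell$ is monotone, so passing from the grid to all $\alpha$ adds at most $1+L^{-2}\sum_{\ell\le L}|\zeta_\ell|=O_2(1)$. Both terms are negligible compared with $\sqrt{L\log L}$, and the two assertions of the theorem follow. $\square$
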